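\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[page]{appendix}
\usepackage[margin=2.7cm]{geometry}
\usepackage[breaklinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Queues with inspection cost:\\ How much can free information hurt?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a single-server queue whose identical customers may join blindly, balk blindly, or pay a cost $C$ to see the queue length before deciding. In the stationary M/M/1 case, social welfare is known to be greatest at $C=0$. Clarkson, Avrachenkov and Altman propose extending the model to time-dependent arrivals and to general service times. We show that under either extension, free information can be strictly worse than costly information.

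For exponential service, an initially empty queue and any known, bounded arrival rate on a finite horizon, we prove that the equilibrium is unique. We then bound the worst-case loss per arrival from removing the inspection cost. In units of the cost of waiting one mean service time, it is exactly $1$ for $C\geq 1/2$ and is $\sqrt C+O(C)$ as $C\to0$. An arbitrarily small inspection cost can also raise welfare by $19\%$. These examples use periods of overload. For a stationary, lightly loaded queue with two-point service times, we show that the loss in the same units is unbounded, whichever equilibria are played.
\end{abstract}

\section{Introduction and Model}\label{sec:intro}

A clinic or an airport that publishes its queue length must decide how much effort to spend on making the figure easy to find. The time that customers lose in looking it up is paid to nobody, so it seems that removing this cost can only help them. In the stationary M/M/1 queue this is a theorem. In this paper, we ask how far the theorem extends, and how badly it can fail.

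The underlying model is that of Naor \cite{Naor}. Customers arrive in a Poisson stream of rate $\lambda$ and are served in order of arrival, with exponential service times of rate $\mu$. A customer who joins receives a reward $R>c_w/\mu$ and pays $c_w$ per unit of time in the system. Hassin and Roet-Green \cite{HRG} hide the queue length behind an inspection cost $C$, so that each arrival chooses between inspecting, joining blindly and balking blindly. Except in Section \ref{sec:general}, we choose units so that $\mu=c_w=1$. Rewards, costs and welfare are then measured in multiples of $c_w/\mu$. Write
\[
n\equiv\lceil R\rceil-1\geq1,\qquad \delta\equiv\lceil R\rceil-R\in[0,1).
\]
An inspector joins if and only if fewer than $n$ customers are present. In particular, as in \cite{CAA}, an indifferent inspector balks.

It is proved in \cite{HRG} that the stationary equilibrium is unique and that social welfare is maximised at $C=0$. For $\lambda<\mu$, Clarkson, Avrachenkov and Altman \cite{CAA} go further. Wherever some customers inspect and none balk blindly, welfare rises at least one for one as $C$ falls, and this beats an equal marginal increase in $R$. They propose two extensions: an arrival rate that varies over the day, possibly exceeding $\mu$ at peak times, and a general service time distribution. We show that the optimality of free information survives neither.

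For time-dependent arrivals to an initially empty queue over a finite horizon, we first prove that the equilibrium is still unique (Theorem \ref{thm:unique}). The welfare per arrival $W(R,C)$ is therefore well defined. Let $\Gamma(C)$ be the supremum of $W(R,C)-W(R,0)$ over all rewards and all bounded arrival rate functions. Our main result (Corollary \ref{cor:main}) is that
\begin{equation}\label{eq:main}
\min\left\{1,\ \frac{C+\sqrt{C^2+4C}}{2}\right\}\ \leq\ \Gamma(C)\ \leq\ \min\left\{1,\ \sqrt C+\frac{3C}{2}\right\}.
\end{equation}
The two sides agree for $C\geq1/2$ and always differ by at most $C$. Since $\Gamma(C)/C\to\infty$ as $C\to0$, removing a small inspection cost can destroy arbitrarily many times the amount that it saves. The lower bound needs only one rush hour, but it uses a large reward. With repeated rushes and $n=2$, an arbitrarily small cost raises welfare by $19\%$, and the ranking of the two investments in \cite{CAA} is reversed (Proposition \ref{prop:ratio}).

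For general service times, neither overload nor time variation is needed. We give a stationary, lightly loaded M/G/1 queue in which every equilibrium at a certain positive cost is better than every equilibrium at zero cost (Theorem \ref{thm:general}). The difference can be any number of mean service times, so the upper bound of $1$ in \eqref{eq:main} does not extend to general service.

Several earlier works find that withholding information can raise welfare. In \cite{Hassin86} this happens under a profit-maximising admission fee. Closest to our time-dependent examples is the work of Hu, Li and Wang \cite{HLW}, where an overloaded queue benefits from keeping a fixed fraction of customers uninformed. The work \cite{DEL} observes a similar benefit from alternating observable and unobservable periods. In the last two models, information is assigned to customers. In ours, anyone may buy it and its cost counts as a loss, and by \cite{HRG} there is then no benefit in a stationary M/M/1 queue. Joining equilibria in a randomly varying environment are studied in \cite{AY}. Our M/G/1 example uses the two-point service times of Altman and Hassin \cite{AH}, and their observation that a longer queue can signal a shorter residual service. Kerner \cite{Kerner} studies the freely observable M/G/1 queue in general and shows that its equilibrium need not be unique.

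Section \ref{sec:utility} sets out the time-dependent utilities, and Section \ref{sec:props} establishes properties of the equilibrium. Section \ref{sec:SW} contains the bounds and examples for time-dependent arrivals. Section \ref{sec:general} treats general service times, and Section \ref{sec:conclusion} lists what remains open. The longer proofs are in the appendices.

\section{Utility Functions}\label{sec:utility}

A \emph{profile} is a bounded measurable arrival rate $\lambda(t)\geq0$, with positive integral, on a finite interval $[0,t_*]$. The queue is empty at time $0$, and everyone who joins is eventually served. Customers know the profile and their own arrival time. A strategy gives measurable probabilities $P_I(t)$, $P_J(t)$ and $P_B(t)$ of inspecting, joining blindly and balking blindly. We identify it with the rates
\[
x(t)\equiv\lambda(t)\big(P_I(t)+P_J(t)\big),\qquad y(t)\equiv\lambda(t)P_J(t),
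\]
at which customers join when the queue length $Q(t)$ is below $n$ and at least $n$, respectively.

It is convenient to work with the number of \emph{vacancies} $K(t)\equiv n-Q(t)$, which blind joiners can make negative. Joining is worth $R-1-Q=K-\delta$. With $z^\pm\equiv\max\{\pm z,0\}$, define the expected gain and loss
\[
G(t)\equiv E(K(t)-\delta)^+,\qquad L(t)\equiv E(K(t)-\delta)^-.
\]
We always have $G>0$, because the queue is empty with positive probability. The utilities of the three options are
\begin{equation}\label{eq:utilities}
U_I=G-C,\qquad U_J=G-L=EK-\delta,\qquad U_B=0.
\end{equation}
A strategy is an \emph{equilibrium} if, at almost every time, it uses only options of maximal utility. At equilibrium, the utility of an arrival at time $t$ and the social welfare are
\[
u_C(t)\equiv\max\{0,U_I(t),U_J(t)\},\qquad
W(R,C)\equiv\frac{\int_0^{t_*}\lambda(t)u_C(t)\,dt}{\int_0^{t_*}\lambda(t)\,dt}.
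\]

Write $p_k\equiv P(K=k)$, $F\equiv P(K\geq1)$ and $a\equiv P(K\geq2)+(1-\delta)p_1$. The forward equations give, almost everywhere,
\begin{equation}\label{eq:forward}
\dot F=p_0-xp_1,\qquad \dot G=(1-\delta)p_0+P(1\leq K<n)-xa.
\end{equation}
Directly from the definitions, we also have
\begin{equation}\label{eq:basic}
EK^+=G+\delta F,\qquad a\leq G,\qquad p_1\geq F-G.
\end{equation}

\section{Properties of the Equilibrium}\label{sec:props}

We begin with the time-dependent counterpart of the uniqueness theorem of \cite{HRG}. Its proof is in Appendix \ref{app:unique}.

\begin{theorem}\label{thm:unique}
For every profile, every $R>1$ and every $C\geq0$, there is an equilibrium $(x,y)$, and it is unique up to null sets of times. When $C=0$, all customers inspect.
\end{theorem}

The utilities at time $t$ depend only on the past. By uniqueness, the equilibrium up to time $t$ is therefore unaffected by changes to the profile after time $t$. From here until the end of Section \ref{sec:SW}, all quantities are evaluated at equilibrium.

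\begin{lemma}\label{lem:nonneg}
At every time, $\max\{U_I,U_J\}\geq0$.
\end{lemma}
\begin{proof}
Both utilities are continuous, and $U_J(0)>0$. On any interval where both are negative nobody joins, so neither decreases. Hence their maximum cannot fall below $0$.
\end{proof}

Let $K^0\geq0$ be the number of vacancies when information is free, so that $u_0=E(K^0-\delta)^+$. We couple $K$ and $K^0$ by using the same arrivals and the same unit-rate Poisson process of potential services. Write $D\equiv(K-K^0)^+$ for the amount by which costly information has shortened the queue.

\begin{lemma}\label{lem:couple}
For each $t$, either $D(t)=0$ almost surely, or there is a deterministic $s\leq t$ such that $G(s)\leq C$ and $D(t)\leq K(s)^+$ almost surely.
\end{lemma}
\begin{proof}
A potential service cannot increase $D$. An arrival increases $D$ only if $K\geq K^0\geq1$ and the arrival does not join the costly system, so only by balking blindly. If $u_C>0$ throughout $[0,t]$, then $D(t)=0$. Otherwise let $s$ be the last zero of $u_C$ in $[0,t]$. Then $G(s)\leq C$, nobody balks blindly in $(s,t]$, and $D(t)\leq D(s)\leq K(s)^+$.
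\end{proof}

It remains to bound the number of vacancies at such a time $s$. This is not immediate, because when $\delta$ is close to $1$, a single vacancy contributes almost nothing to $G$.

\begin{lemma}\label{lem:sqrt}
Suppose that $n\geq2$, $C>0$ and $d\equiv\sqrt C+3C/2<\delta$. Then $G(t)\geq C$ and $ED(t)\leq d$ for all $t$.
\end{lemma}
\begin{proof}
We have $G(0)=R-1>1>C$. Let $t_1\leq t_*$ be the largest time such that $G\geq C$ on $[0,t_1]$. Define
\[
v\equiv F/G,\qquad \Psi\equiv v+\log G,\qquad \Psi^*\equiv C^{-1/2}+\tfrac12+\log C.
\]
Minimising over $C$ shows that $\Psi^*\geq5/2-\log4>1$.

Consider a time in $[0,t_1]$ at which $G\leq1$ and $\Psi>\Psi^*$. Let $w(G)\equiv\frac12+\sqrt{1/G-3/4}$, which solves $w^2-w+1=1/G$ and lies in $[1,w(C)]$. The function $w-\log(w^2-w+1)$ decreases on $[1,2]$ and increases thereafter, so
\[
w(G)+\log G\leq\max\{1,\ w(C)+\log C\}\leq\Psi^*.
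\]
Hence $v>w(G)\geq1$. Since $n\geq2$, \eqref{eq:forward} and \eqref{eq:basic} give
\[
\dot F\leq1-F-x(F-G),\qquad \dot G\geq F-G-xG.
\]
In the derivative of $\Psi$ the terms in $x$ cancel, and we obtain
\[
G\dot\Psi=\dot F-(v-1)\dot G\leq1-G(v^2-v+1)<0.
\]
Now $G(0)>1$, and $\Psi=F<\Psi^*$ whenever $G=1$. It follows that $\Psi\leq\Psi^*$ at all times in $[0,t_1]$ with $G\leq1$. In particular, at any such time with $G=C$, we have $F\leq\sqrt C+C/2$, and so $EK^+\leq d$ by \eqref{eq:basic}.

Suppose that $t_1<t_*$. Then $G(t_1)=C$, so $U_J(t_1)\leq d-\delta<0$. Thus $U_J<0$ near $t_1$, and Lemma \ref{lem:nonneg} gives $G\geq C$ near $t_1$, contradicting the choice of $t_1$. Hence $t_1=t_*$, and the bound on $ED$ follows from Lemma \ref{lem:couple}.
\end{proof}

\section{Social Welfare with Time-Dependent Arrivals}\label{sec:SW}

\subsection{An Upper Bound for Every Profile}

The following bound holds for each customer separately, and hence for social welfare.

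\begin{theorem}\label{thm:upper}
For every profile, every $R>1$, every $C>0$ and every time $t$,
\[
u_C(t)-u_0(t)\leq\min\left\{\lceil R\rceil-R,\ \sqrt C+\frac{3C}{2}\right\}.
\]
\end{theorem}
\begin{proof}
Since $EK^0\leq u_0+\delta$, the first bound will follow once we show that $U_I(t)$ and $U_J(t)$ are at most $EK^0(t)$. By Lemma \ref{lem:couple} and the fact that $K^0\geq0$, at every time we have
\begin{equation}\label{eq:excess}
E(K-\delta-K^0)^+=E(D-\delta)^+\leq\min\{C,G\}.
\end{equation}
As $(K-\delta)^+\leq K^0+(K-\delta-K^0)^+$, this gives $U_I=G-C\leq EK^0$.

For $U_J(t)$, let $\tau$ be the last time in $[0,t]$ at which $L\geq\min\{C,G\}$. If there is no such time, then everyone has joined, so $K(t)\leq K^0(t)$ and we are done. Otherwise, everyone joins during $(\tau,t]$. Let $X$ be the number of potential services minus the number of arrivals in $(\tau,t]$. A queue that has $k$ vacancies at time $\tau$ and admits everyone has $\min\{k+X,M\}$ vacancies at time $t$, where $M$ is the number it would have if it were empty at time $\tau$.

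Define $f(k)\equiv E\min\{k+X,M\}$ for all real $k$. This function is concave, non-decreasing and $1$-Lipschitz. Let $\sigma\geq0$ be its right derivative at $0$. Treating $k\leq0$ and $k>0$ separately, we see that
\[
f(k)-f(k^0)\leq\sigma\left[(k-k^0)^+-k^-\right]\qquad\text{for all }k^0\geq0.
\]
Put $k=K(\tau)-\delta$ and $k^0=K^0(\tau)$. By \eqref{eq:excess} and the choice of $\tau$, the right-hand side has non-positive mean. Therefore
\[
U_J(t)=Ef(K(\tau))-\delta\leq Ef(K(\tau)-\delta)\leq Ef(K^0(\tau))\leq EK^0(t),
\]
where the last step holds because admitting everyone leaves the fewest vacancies.

For the second bound we may assume that $d=\sqrt C+3C/2<\delta$. If $n\geq2$, Lemma \ref{lem:sqrt} gives $u_C\leq G\leq u_0+ED\leq u_0+d$. If $n=1$, then $(K-\delta)^+=(1-\delta)K^+$, and Lemma \ref{lem:couple} gives $u_C-u_0\leq(1-\delta)ED\leq C$.
\end{proof}

In particular, free information is best for every customer and every profile when $R$ is an integer. The bound is weakest when $R$ is just above an integer, which is also where \cite{CAA} finds that raising the reward can lower welfare. Our examples lie there.

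\subsection{A Single Rush Hour: The Lower Bound}

\begin{theorem}\label{thm:lower}
Let $C>0$ and $0<\gamma<\delta<1$ satisfy
\begin{equation}\label{eq:gamma}
\gamma-\frac{\delta\gamma}{1+\gamma}<C.
\end{equation}
There is a rate $\Lambda$ with the following property. For every sufficiently large $n$, with $R=n+1-\delta$, there is $T\in[n,2n^{5/4}]$ such that the profile
\[
\lambda(t)=\begin{cases}
\Lambda,&0\leq t\leq T,\\
0,&T<t\leq T+n/2,\\
1,&T+n/2<t\leq T+n/2+n^{3/2},
\end{cases}
\]
has $W(R,C)-W(R,0)>\gamma$.
\end{theorem}

The proof is in Appendix \ref{app:lower}, and we give the intuition here. Take $\delta$ close to $1$, so that the last place in the queue is almost worthless. During an intense rush with free information, that place is nevertheless taken as soon as it opens. With a small cost $C$, customers balk until inspection just breaks even. The number of vacancies is then roughly geometric, with some ratio $z$. An inspector gains only on finding two or more vacancies, so breaking even means $z^2/(1-z)=C$. The mean number of vacancies is therefore
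\[
\frac{z}{1-z}=\frac{C+\sqrt{C^2+4C}}{2}.
\]
While the rush lasts, the value of these vacancies is spent entirely on inspection, which is why the stationary model shows no benefit. Once demand falls, later customers inherit the shorter queue without paying for it.

\begin{corollary}\label{cor:main}
The bounds \eqref{eq:main} hold for every $C>0$. In particular, $\Gamma(C)=1$ for $C\geq1/2$, and $\Gamma(C)=\sqrt C+O(C)$ as $C\to0$.
\end{corollary}
\begin{proof}
The upper bound follows from Theorem \ref{thm:upper}. Any $\gamma>0$ below the left-hand side of \eqref{eq:main} satisfies $\gamma<1$ and $\gamma^2/(1+\gamma)<C$. Theorem \ref{thm:lower} therefore applies with $\delta$ close enough to $1$.
\end{proof}

Theorem \ref{thm:lower} also shows that the bound $\lceil R\rceil-R$ in Theorem \ref{thm:upper} is sharp for each fixed $\delta\in(0,1)$, provided that $C\geq\delta/(1+\delta)$.

\subsection{Repeated Rushes: A Relative Loss}

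In Theorem \ref{thm:lower} the reward is large, so the loss is a small fraction of welfare. The next example has a short queue and a loss that is a fixed fraction of welfare, however small the cost. Its proof is in Appendix \ref{app:ratio}.

\begin{proposition}\label{prop:ratio}
Let $C>0$ be sufficiently small and let $R=2+C^2$. Let the profile consist of $N$ cycles, each being a rush of length $1$ at rate $C^{-2}$ followed by a pause of length $2\sqrt C$ with no arrivals. Then, for all sufficiently large $N$,
\[
\min\{W(R,C),\ W(R+C,C)\}\geq1.19\,W(R,0).
\]
\end{proposition}

Consider an operator at $(R,C)$ who can either raise the reward by $C$ or lower the inspection cost by $C$. The proof shows that, after the first rush, every customer who joins has inspected. Even so, lowering the cost is worse than raising the reward, and it is also worse than doing nothing.

\section{Social Welfare with General Service Times}\label{sec:general}

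We now return to a constant arrival rate $\lambda$ and a queue in steady state, keeping $c_w=1$. Service takes one time unit with probability $\epsilon\equiv\rho/\lambda$ and no time otherwise, so the load is $\rho<1$. Customers do not know anyone's service time, including their own.

An inspector sees only the number $q$ of customers present. Threshold rules need no longer be optimal \cite{AH}. A strategy therefore consists of $(P_I,P_J,P_B)$ together with the probability $j_q$ that an inspector joins on seeing $q$. For each state $q$ of positive probability, let $w_q$ be the expected time in the system of a customer who joins there. The utilities are $U_I=G-C$, $U_J=G-L$ and $U_B=0$, where now
\[
G\equiv E(R-w_Q)^+,\qquad L\equiv E(R-w_Q)^-.
\]
At an equilibrium, only options of maximal utility are used, $j_q=1$ if $w_q<R$, and $j_q=0$ if $w_q>R$. Social welfare is the maximal utility.

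\begin{theorem}\label{thm:general}
Let $R=7/8$. There are $\rho_0>0$ and $\lambda_0<\infty$ such that the following holds whenever $0<\rho\leq\rho_0$ and $\lambda\geq\lambda_0$. Equilibria exist for every inspection cost, and the welfare of every equilibrium at cost $C=0.007812\rho$ exceeds that of every equilibrium at cost $0$ by at least $\rho^2/250$.
\end{theorem}

The difference is small compared with $R$. However, it amounts to at least $\lambda\rho/250$ mean service times, which is unbounded as $\lambda\to\infty$ with $\rho$ fixed.

The proof is in Appendix \ref{app:general}. The benefit now comes from blind joiners. With free information, nobody enters at a queue length where joining is a loss, so the queue stays at length one for a random time after a long service begins. With costly information, a thin stream of blind joiners keeps entering, and their number acts as a clock for that service. About the same number of customers stay away in both systems. The clock ensures that they are the ones who would have waited longest, and this lowers the workload.

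\section{Conclusion and Future Research}\label{sec:conclusion}

The advice to make queue-length information as cheap as possible relies on both stationary demand and exponential service. When demand varies, removing an inspection cost $C$ can reduce welfare by about $\sqrt C$ per arrival for small $C$, though never by more than the cost of one mean service time. When service times are general, the latter guarantee is lost as well.

Three questions remain. First, we have not found $\Gamma(C)$ exactly for $C<1/2$, although we expect the lower bound in \eqref{eq:main} to be the true value. Second, Theorem \ref{thm:upper} compares a positive cost with zero cost, and does not cover a move between two positive costs. Third, our time-dependent examples use overload. We do not know whether free information can hurt when service is exponential and $\lambda(t)\leq\mu$ at all times.

\begin{appendices}

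\section{Proofs for Section \ref{sec:props}}\label{app:unique}

We use Glicksberg's theorem \cite{Glicksberg}: a correspondence from a non-empty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and non-empty convex values. For uniqueness, we borrow from Dupuis and Ishii \cite{DI} the idea of fitting a norm to the directions in which a constrained system is pushed.

\begin{proof}[Proof of Theorem \ref{thm:unique}]
First let $C=0$. Inspecting is always a best response, and balking blindly never is. Once $\int_0^ty>0$, we have $P(K(t)<0)>0$, so $L(t)>0$ and joining blindly is not a best response. Hence $y=0$ almost everywhere. From now on, let $C>0$.

\medskip\noindent\emph{Step 1: dependence on the strategy.}
The law $\pi(t)$ of $Q(t)$ solves $\dot\pi=\pi(A_0+xA_1+yA_2)$. Here $A_0$, $A_1$ and $A_2$ are the unit-rate generators of services, arrivals below the threshold, and arrivals at or above it. They are bounded operators for the norm $\sum_q(1+q)|\pi_q|$, for which $G$ and $L$ are bounded linear functionals.

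Take strategies $(x,y)$ and $(x',y')$ that agree on $[0,t_0]$. For any fixed norm on $\mathbb R^2$, write
\[
\xi(t)\equiv\int_0^t(x-x'),\qquad\zeta(t)\equiv\int_0^t(y-y'),\qquad m(t)\equiv\max_{s\leq t}\|(\xi(s),\zeta(s))\|.
\]
Subtracting the forward equations gives
\[
\pi(t)-\pi'(t)=\int_{t_0}^t(\pi-\pi')(A_0+xA_1+yA_2)\,ds+\int_{t_0}^t\pi'(A_1\,d\xi+A_2\,d\zeta).
\]
Since $\pi'$ is Lipschitz in time, integration by parts shows that the last integral equals $\pi(t_0)(\xi(t)A_1+\zeta(t)A_2)+O((t-t_0)m(t))$. By Gronwall's inequality, the first integral is then $O((t-t_0)m(t))$. Hence
\begin{equation}\label{eq:linear}
(G-G',\ L-L')=(-a\xi,\ b\xi+c\zeta)+O\big((t-t_0)m(t)\big),
\end{equation}
where $a$, $b\equiv\delta p_1$ and $c\equiv P(K\leq0)$ are evaluated at $t_0$. Note that $a>0$ and $a+b+c=1$.

\medskip\noindent\emph{Step 2: existence.}
The set of strategies $\{0\leq y\leq x\leq\lambda\}$ is convex, and it is compact and metrisable in the weak topology of $L^2$. Weak convergence in this set implies uniform convergence of primitives. By \eqref{eq:linear} with $t_0=0$, it therefore implies uniform convergence of $G$ and $L$. The best responses are the strategies $(\tilde x,\tilde y)$ that maximise the linear functional $\int[\tilde x(G-C)+\tilde y(C-L)]$. They form a correspondence with a closed graph and non-empty convex values, so an equilibrium exists.

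\medskip\noindent\emph{Step 3: uniqueness.}
Take two equilibria, let $t_0$ be the largest time with $m(t_0)=0$, and suppose that $t_0<t_*$. If $c=0$, then $L(t_0)=0<\min\{C,G(t_0)\}$. Everyone then joins blindly just after $t_0$ in both equilibria, a contradiction. So $c>0$, and we may choose
\[
c<\alpha<\frac{c}{b+c},\qquad1-c<\beta<1,\qquad
\|(\xi,\zeta)\|\equiv\max\left\{\frac{|\xi|}{\alpha},\frac{|\zeta|}{\beta},|\xi-\zeta|\right\}.
\]

By \eqref{eq:utilities}, inspecting, balking and joining have utility $G$ minus $C$, $G$ and $L$, respectively. Call $0$, $G-G'$ and $L-L'$ the \emph{handicaps} of these options. Suppose that one option has the strictly largest handicap. If it is a best response in the unprimed equilibrium, then it is the only best response in the primed one. Its unprimed rate of use is therefore at most its primed rate. By symmetry, the reverse holds for an option with the strictly smallest handicap.

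By \eqref{eq:linear}, the leading terms of the handicaps are $0$, $g\equiv-a\xi$ and $l\equiv b\xi+c\zeta$, and we have $l-g=(1-c)\xi+c\zeta$. We examine them on three faces of the hexagon $\|(\xi,\zeta)\|=1$.
\begin{enumerate}
\item On $\xi=\alpha$, we have $\zeta\geq\alpha-1$. So $g<0$ and $l-g\geq\alpha-c>0$. Balking has the strictly smallest handicap, which corresponds to $\dot\xi\leq0$.
\item On $\zeta=\beta$, we have $\xi\geq\beta-1$. As $b\leq1-c$, both $l$ and $l-g$ are at least $\beta-(1-c)>0$. Joining has the strictly largest handicap, which corresponds to $\dot\zeta\leq0$.
\item On $\xi-\zeta=1$, we have $1-\beta\leq\xi\leq\alpha$. So $g\leq-a(1-\beta)<0$ and $l\leq(b+c)\alpha-c<0$. Inspecting has the strictly largest handicap, which corresponds to $\dot\xi-\dot\zeta\leq0$.
\end{enumerate}
The other three faces follow by exchanging the equilibria. All the strict inequalities hold with a uniform margin.

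Choose $t_1>t_0$ close to $t_0$, and let $t_2$ be the first time at which $\|(\xi,\zeta)\|$ reaches $m(t_1)>0$. At $t_2$, one of the six linear forms defining the norm equals $m(t_2)$. The error in \eqref{eq:linear} is an arbitrarily small multiple of $m(t_2)$. So the true handicaps satisfy the strict inequalities for that face at $t_2$, and by continuity on an interval just before $t_2$. The linear form is non-increasing on that interval. The norm was therefore at least $m(t_1)$ before $t_2$, a contradiction.
\end{proof}

\section{Proofs for Section \ref{sec:SW}}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
Choose $\gamma<\gamma_1<\gamma_2<\delta$ such that $\gamma_2$ still satisfies \eqref{eq:gamma}. Choose $\Lambda\geq3$ with $1/(\Lambda-1)<\gamma_1-\gamma$. Write $h\equiv n^{5/4}$. All limits are as $n\to\infty$.

\medskip\noindent\emph{Step 1: choosing $T$.}
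Consider the equilibrium for the constant rate $\Lambda$ on $[0,2h]$. We claim that, for large $n$, there is $T\in[n,2h]$ with $EK(T)>\gamma_1$.

Suppose not. Then $U_J<0$ on $[n,2h]$, so $y=0$ there, and $G\geq C$ by Lemma \ref{lem:nonneg}. On this interval $K^-$ never increases, and while positive it falls at every potential service. Also, $K^-(n)$ is at most the number of arrivals by time $n$, which is Poisson with mean $\Lambda n=o(h)$. Hence $EK^-=o(1)$ uniformly on $[h,2h]$. On that interval we thus have $EK^+\leq\gamma_2$ and $P(0\leq K<n)=1-o(1)$.

The forward equations give
\begin{align*}
\frac{d}{dt}EK^+&=P(0\leq K<n)-xF,\\
\frac{d}{dt}E\frac{K^+(K^++1)}{2}&=E[K+1;\,0\leq K<n]-xEK^+\leq1+\gamma_2-xEK^+.
\end{align*}
On $[h,2h]$, both differentiated quantities lie between $0$ and $n\gamma_2=o(h)$. Denoting time averages over $[h,2h]$ by a bar, we obtain
\[
\overline{xF}=1-o(1),\qquad\overline{xEK^+}\leq1+\gamma_2+o(1).
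\]
By \eqref{eq:basic}, we have $0\leq\delta F\leq EK^+-C\leq(1-C/\gamma_2)EK^+$. Multiplying by $x$ and averaging gives
\[
\delta\leq(1-C/\gamma_2)(1+\gamma_2)+o(1).
\]
This contradicts \eqref{eq:gamma} for $\gamma_2$, proving the claim. We use this $T$ in the profile. By Theorem \ref{thm:unique}, the equilibrium on $[0,T]$ is unchanged.

\medskip\noindent\emph{Step 2: the rush.}
Let $\tau$ be the first time at which $K^0=0$. From then until $T$, the process $K^0$ is dominated by a stationary M/M/1 queue of load $1/\Lambda$. Hence
\[
E[K^0(t);\,\tau\leq t]\leq\frac{1}{\Lambda-1}\qquad\text{for }t\leq T.
\]
Before $\tau$, the free system admits everyone, so $K\geq K^0$. It follows that $G\geq u_0-1$, and so
\begin{equation}\label{eq:rush}
u_C(t)-u_0(t)\geq-C-1\qquad\text{for }t\leq T.
\end{equation}
Since $\Lambda\geq3$, the probability that $\tau>n$ is exponentially small in $n$. Therefore
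\[
EK^0(T)\leq\frac{1}{\Lambda-1}+o(1).
\]
Theorem \ref{thm:upper} then gives $EK(T)=U_J(T)+\delta\leq u_0(T)+2\leq3$.

\medskip\noindent\emph{Step 3: concentration.}
Two copies of the queue that start one customer apart, and share their arrivals, choices of option and services, are never more than one customer apart. The martingale $E[Q(T)\mid\mathcal F_t]$, where $\mathcal F_t$ is the history up to $t$, therefore has jumps of size at most $1$. These occur at rate at most $\Lambda+1$. Its exponential martingale gives
\[
Ee^{\theta(Q(T)-EQ(T))}\leq e^{(\Lambda+1)T\theta^2}\qquad\text{for }|\theta|\leq1.
\]
The same holds for $Q^0\equiv n-K^0$.

Let $X(t)$ be the number of potential services minus the number of arrivals in $(T,t]$. Its mean lies in $[0,n/2]$, and equals $n/2$ throughout the last phase of the profile. Define the event
\[
\Omega\equiv\left\{Q(T)\geq\frac{7n}{8},\quad Q^0(T)\geq\frac{7n}{8},\quad\sup_{T\leq t\leq t_*}|X(t)-EX(t)|\leq\frac n8\right\}.
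\]
Take $\theta=\pm n^{-3/4}$ in the bound above, and in Doob's inequality for $e^{\theta(X-EX)}$. This shows that $P(\Omega^c)=O(e^{-n^{1/4}/8})$.

\medskip\noindent\emph{Step 4: the last phase.}
On $\Omega$, a queue that admits everyone, started from $Q(T)$ or $Q^0(T)$, does not empty before $t_*$. In the second case it also has length at most $5n/8$ throughout the last phase. Hence, on $\Omega$ and for $t$ in the last phase,
\[
K(t)\geq K(T)+X(t),\qquad K^0(t)=K^0(T)+X(t)>0.
\]
All queue lengths are bounded by the total number of arrivals, which has second moment $O(n^3)$. By the Cauchy--Schwarz inequality, $\Omega^c$ contributes $o(1)$ to their means. Now $u_C\geq EK-\delta$, while $u_0=EK^0-\delta+\delta P(K^0=0)$. Uniformly over the last phase, we obtain
\[
u_C(t)-u_0(t)\geq EK(T)-EK^0(T)-o(1)\geq\gamma_1-\frac{1}{\Lambda-1}-o(1).
\]
The expected number of arrivals is $n^{3/2}$ in the last phase and $O(n^{5/4})$ in the rush. Together with \eqref{eq:rush}, this gives $W(R,C)-W(R,0)>\gamma$ for large $n$.
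\end{proof}

\subsection{Proof of Proposition \ref{prop:ratio}}\label{app:ratio}

\begin{proof}
Write $\Lambda\equiv C^{-2}$. Both rewards have the form $2+\eta$ with $0<\eta\leq2C$, so $n=2$ and $\delta=1-\eta$. The process $K^0$ is the same for both. All error terms are as $C\to0$ and are uniform in $N$.

\medskip\noindent\emph{Free information.}
Here $\eta=C^2$. Since $K^0\leq2$, we have $\frac{d}{dt}EK^0\leq1-\lambda EK^0/2$. Thus $EK^0$ is $O(C^2)$ at the end of each rush, and it is $O(\sqrt C)$ at all times after the first rush. Its integral over any cycle is at most $2C+O(C^2)$.

Define $\Phi(0)=0$, $\Phi(1)=\eta$ and $\Phi(2)=1+2\eta$. Then
\[
\frac{d}{dt}E\Phi(K^0)=\eta P(K^0=0)+(1+\eta)P(K^0=1)-\lambda u_0\leq\eta+EK^0-\lambda u_0.
\]
Integrating gives
\begin{equation}\label{eq:free}
\int_0^{t_*}\lambda u_0\leq2+N\big(2C+O(C^2)\big).
\end{equation}

\medskip\noindent\emph{Costly information.}
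Take either value of $\eta$. Lemma \ref{lem:sqrt} gives $G\geq C$ at all times, and $F\leq EK^0+ED=O(\sqrt C)$ after the first rush. From then on $L\geq\delta(1-F)>C$, so nobody joins blindly and $P(K<0)$ decays to $0$. After discarding a number of cycles that does not depend on $N$, we therefore have $p_0=1-O(\sqrt C)$.

By \eqref{eq:forward}, we have $\dot G=\eta p_0+p_1-xa$, where $G/(1+\eta)\leq a\leq G$. If $G>C$ during a rush, then $x=\Lambda$, and so $\dot G\leq1-1/(2C)$. As $G\leq2$, it follows that $G=C$ throughout the second half of each rush. There $\dot G=0$, so $x\leq(1+\eta)(\eta+F)/C$ and
\[
\dot F=p_0-xp_1\geq1-\frac{F^2}{C}-O(\sqrt C).
\]
Consequently, $F\geq(1-o(1))\sqrt C$ at the end of the rush.

During the pause, $\dot F=1-o(1)$ and $\dot G\geq F-G$. At the end of the pause, therefore,
\[
G\geq(1-o(1))\left(C+\int_0^{2\sqrt C}(\sqrt C+s)\,ds\right)=(5-o(1))C.
\]
In the following rush, $\dot G\geq-\Lambda G$ and $u_C\geq G-C$. That rush contributes to $\int\lambda u_C$ at least
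\[
C\int_0^{\log5}\big((5-o(1))e^{-s}-1\big)\,ds=(4-\log5-o(1))C.
\]
Since $(4-\log5)/2>1.195$, comparison with \eqref{eq:free} completes the proof.
\end{proof}

\section{Proofs for Section \ref{sec:general}}\label{app:general}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $h_q\equiv P_J+P_Ij_q$ be the joining probability in state $q$. Let $V$ be the stationary workload, and let $Z$ be the residual time of the service in progress. Decisions do not depend on the service times of waiting customers, so
\[
w_0=\epsilon,\qquad w_q=\epsilon q+E[Z\mid Q=q]\ \ (q\geq1),\qquad U_J=R-\epsilon-EV.
\]

\medskip\noindent\emph{Step 1: existence.}
Give each arrival an independent uniform mark, and let them join in state $q$ if the mark is below $h_q$. Under every strategy, $Q$ and $V$ are dominated by their values $\bar Q$ and $\bar V$ in the stationary queue that admits everyone. They are determined by the finitely many arrivals since that queue was last empty. By dominated convergence, the quantities
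\[
f_q\equiv E[R-\epsilon-V;\,Q=q],\qquad G=\sum_qf_q^+,\qquad L=\sum_qf_q^-
\]
are continuous in the strategy for the product topology. A best response chooses each $j_q$ to maximise $j_qf_q$, and chooses $(P_I,P_J,P_B)$ to maximise $P_IU_I+P_JU_J$. Glicksberg's theorem gives an equilibrium.

\medskip\noindent\emph{Step 2: a light-traffic expansion.}
It now suffices to consider an arbitrary sequence with $\rho\to0$ and $\lambda\to\infty$, and arbitrary equilibria along it. Since $EV\leq\rho/(2(1-\rho))$, we eventually have $U_J>0$. Hence $P_B=0$ and $h_0=1$. The probability $\beta$ that the server is busy satisfies $\rho(1-\beta)\leq\beta\leq\rho$, so $\beta=\rho+O(\rho^2)$. Write $P_b$ and $E_b$ for conditioning on a busy server. Under $P_b$, the residual $Z$ is uniform on $(0,1)$.

Let $S$ be the time in the system in the queue that admits everyone. The Pollaczek--Khinchine formulae give $ES=O(\rho)$ and $ES^2=O(\rho)$. By the distributional form of Little's law \cite{HN}, $\bar Q$ is distributed as a Poisson variable with random mean $\lambda S$. Hence
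\begin{equation}\label{eq:moment}
E(\epsilon Q)^2\leq\rho^2ES^2+\epsilon\rho ES=O(\rho^3),\qquad\text{and so}\qquad E_b[\epsilon Q]=O(\rho).
\end{equation}

A customer with service time $1$ who joins at workload $V$ adds $V+1/2$ to the time integral of the workload. This gives Brumelle's formula \cite{Brumelle}, which here reads $EV=\rho E[h_Q(V+1/2)]$. We split it according to whether the server is busy, and use \eqref{eq:moment} and $E_b[Z+1/2]=1$. The result is
\begin{equation}\label{eq:expand}
U_J=R-\epsilon-\frac{\rho+\rho^2}{2}+\rho^2H+O(\rho^3),\qquad H\equiv E_b\left[(1-h_Q)\left(Z+\tfrac12\right)\right].
\end{equation}

Write $P_1$ and $E_1$ for conditioning on the service in progress being the first of its busy period. This event has probability $\rho(1-\beta)$, so $P_1$ and $P_b$ differ by at most $\rho$ in total variation. Under $P_1$, the residual $Z$ is uniform and $Q=B(1-Z)$. Here $B$ is an independent pure birth process, started at $1$, with rates $\lambda h_q$.

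\medskip\noindent\emph{Step 3: free information.}
When $C=0$, welfare is $U_J+L$. Suppose that $w_q>R$ in some state of positive probability. Then $L>0$, so $P_J=0$ and $h_q=0$. Every visit to $q$ then lasts until the current service ends, which gives $E[Z\mid Q=q]\leq1/2$. Therefore
\begin{equation}\label{eq:loss}
L\leq E(\epsilon Q-3/8)^+\leq E(\epsilon Q)^2=O(\rho^3).
\end{equation}

Write $\theta\equiv\lambda h_1$. Each visit of positive length to state $1$ begins with a fresh unit service, and ends when that service ends or somebody joins. Hence
\[
E[Z\mid Q=1]=r(\theta)\equiv\frac{\int_0^1(1-s)e^{-\theta s}\,ds}{\int_0^1e^{-\theta s}\,ds}=\frac{1}{1-e^{-\theta}}-\frac1\theta.
\]
The function $r$ increases from $1/2$ to $1$, its derivative being a variance. If $w_1<R$, then $\theta=\lambda$, so $w_1$ is close to $1$. If $w_1>R$, then $\theta=0$, so $w_1$ is close to $1/2$. Both are contradictions, so eventually $r(\theta)=7/8-\epsilon$. Since $r(7.9)<0.874$, we eventually have $\theta>7.9$.

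We next show that the event $\mathcal S\equiv\{Q\geq2,\ h_Q<1\}$ is negligible. On $\mathcal S$ we have $w_Q\geq R$, so \eqref{eq:moment} gives $E_1[Z-R;\,\mathcal S]\geq-O(\rho)$. Under $P_1$ and on $\{Q\geq2\}$, let $\tau$ be the time of the first birth, and let $Y\equiv1-Z-\tau$ be the time since then. The pair $(\tau,Y)$ has density $\theta e^{-\theta\tau}$ on $\{\tau>0,\ Y>0,\ \tau+Y<1\}$. Given this pair, the law of $Q$ depends only on $Y$. It follows that, on $\{Q\geq2\}$,
\[
E_1[Z\mid Y,Q]=(1-Y)\,r\big(\theta(1-Y)\big)\leq(1-Y)R.
\]
The density of $Y$ is at most $1$, so
\[
E_1[Z-R;\,\mathcal S]\leq-R\,E_1[Y;\,\mathcal S]\leq-\frac R2P_1(\mathcal S)^2.
\]
Hence $P_1(\mathcal S)\to0$, and only state $1$ contributes to $H$ in the limit. As $P_1(Q=1)\leq1/\theta$,
\begin{equation}\label{eq:Hfree}
\limsup H\leq\frac{7/8+1/2}{7.9}<0.1741.
\end{equation}

\medskip\noindent\emph{Step 4: costly information.}
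Let $C=\kappa\rho$, where $\kappa\equiv0.007812=1/128-5\times10^{-7}$. We first show that $\lambda P_J$ is bounded. Suppose instead that it tends to infinity along a subsequence, and write $t_q\equiv\sum_{i=1}^{q-1}1/(\lambda h_i)$. The process $t_{B(s)}-s$ is a martingale of mean $0$ and variance at most $s/(\lambda P_J)$. So $t_Q-(1-Z)\to0$ in probability under $P_1$, and hence under $P_b$. Therefore
\[
\frac L\beta\geq E_b[Z-R;\,t_Q<1/8]\longrightarrow\int_{7/8}^1\left(z-\frac78\right)dz=\frac1{128}>\kappa.
\]
Then eventually $L>C$, which forces $P_J=0$, a contradiction.

Thus $P_J\to0$. Eventually $P_I>0$, and so $L\geq C$. Let $\mathcal A\equiv\{w_Q>R\}$ and $\alpha\equiv P_b(\mathcal A)$. By \eqref{eq:moment} and the uniformity of $Z$,
\[
\kappa-o(1)\leq E_b[Z-R;\,\mathcal A]\leq\int_{1-\alpha}^1\left(z-\frac78\right)dz=\frac1{128}-\frac{(\alpha-1/8)^2}{2}.
\]
Hence $\alpha\geq0.124-o(1)$. On $\mathcal A$ we have $h_Q=P_J\to0$. Writing $Z+1/2=(Z-R)+11/8$, we obtain
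\begin{equation}\label{eq:Hcost}
\liminf H\geq\kappa+\frac{11}{8}\times0.124>0.1783.
\end{equation}

Welfare at cost $C$ is at least $U_J$. By \eqref{eq:loss}, welfare at cost $0$ is $U_J+O(\rho^3)$. By \eqref{eq:expand}, \eqref{eq:Hfree} and \eqref{eq:Hcost}, the first exceeds the second by at least $(0.0042-o(1))\rho^2$. This is eventually greater than $\rho^2/250$.
\end{proof}

\end{appendices}

\end{document}
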